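# Reach and Frequency Histogram from One Secure Sum: The Price of Collusion

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that $p$ publishers each hold at most $b$ ad impressions. An aggregator sees only the sum of one message per publisher, and must estimate the reach and the frequency histogram under $(\epsilon,\delta)$-differential privacy, $\epsilon\le 1$. We study how the error depends on the number $t\ge1$ of honest-but-curious publishers, fixed in advance, that collude with the aggregator. For $t$ up to a small multiple of $p/\log(1/\delta)$, we give a public-coin protocol that estimates the reach and any constant number of frequency buckets with error $O(\sqrt{tb\log(1/\delta)}/\epsilon)$, whatever the size of the audience. For large universes and $\delta\le\epsilon^2$, we prove a lower bound of $\Omega(\min\{pb,\sqrt{tb}/\epsilon\})$. The protocol needs neither a computational assumption nor a trusted setup, but its messages are impractically long.

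It rests on a general theorem: for $t<p/3$, every finite function can be computed from one secure sum so that a coalition learns, up to arbitrarily small statistical error, only the residual function. We also exhibit a statistic of sensitivity one whose error is $O(1/\epsilon)$ with no colluder and, for $\delta\le 1/(6p^2)$, is $\Omega(p)$ with a single colluder.

**Keywords:** reach, frequency histogram, differential privacy, secure aggregation, additive randomized encodings

## 1 Introduction

An advertiser who runs a campaign on several publishers wants to know its *reach*, the number of distinct users who saw it, and its *frequency histogram*, which records how many users saw it once, twice, and so on. Ghazi et al. [14] compute both with differential privacy (DP), using workers who exchange encrypted sketches over several rounds. They note that no internet-scale protocol was known in the Secure Aggregation model [6], where each party sends a single message and the aggregator learns only the sum.

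The accuracy attainable in that model is understood at two extremes. If nobody colludes with the aggregator, one secure sum is as accurate as a trusted curator [4]. If a large constant fraction of $n$ parties collude, each party holding one item, the optimal error for distinct counting is about $\sqrt n$ [1, 9]. A deployment usually lies in between: it has to expect a few colluders, but it need not expect half of the market. To our knowledge, it was open whether error $o(\sqrt n)$ is possible against even one colluder.

In this work we show that the error is governed by the number of impressions that *the coalition* can hold. Let each of $p$ publishers hold at most $b$ impressions, and let $t$ of them collude.

- **Reach and frequency.** For $t$ up to a small multiple of $p/\log(1/\delta)$, the reach and a constant number of frequency buckets can be estimated with error $O(\sqrt{tb\log(1/\delta)}/\epsilon)$ (Theorem 2). For large universes and $\delta\le\epsilon^2$, this is optimal up to the factor $\sqrt{\log(1/\delta)}$, unless the trivial error $pb$ is smaller (Theorem 3).
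- **All functions.** For $t<p/3$, every finite function has a statistically secure additive randomized encoding that is robust against $t$ colluders (Theorem 1). The earlier general constructions that we know of tolerate no colluder [4] or rely on obfuscation [5, 16].
- **One colluder can be fatal.** Low sensitivity alone does not guarantee accuracy. For a statistic of sensitivity one on large inputs, and $\delta\le1/(6p^2)$, a single colluder raises the error from $O(1/\epsilon)$ to $\Omega(p)$ (Theorem 4).

All parties are honest-but-curious, and the coalition is fixed before any public coins are drawn. Our upper bounds are feasibility results. They do not give the scalable protocol sought in [14] (see Section 8).

### 1.1 Technical Overview

A coalition can subtract its own messages from the sum and add new ones. It can therefore rerun the protocol with the honest messages fixed and with any input $y$ of its choice. The whole table of resulting outputs, called the *residual function* [17], has to be private.

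The usual ways of adding noise fail this test. If all reruns receive the same noise, two reruns reveal whether a given user was reached. If they receive independent noise, the coalition can in general average it away. We use a stationary Gaussian process, indexed by the vector of impression counts, whose correlation decays exponentially with $\ell_1$ distance at scale $tb$. All inputs of the coalition have the same $\ell_1$ norm. On such a set, the process contains an independent random walk for each user, and these walks hide the users.

Nobody is trusted to sample this process. A colluder who supplied a noise table could vary it and read off the position at which it is evaluated. We therefore fix one *public* table with the right local statistics, and let small committees choose secret offsets into it. A fully honest committee supplies useful noise. A partly honest one reveals only a uniformly random position.

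It remains to reveal nothing beyond the residual function. We write out the tree of all transcripts of an interactive protocol, and mask each subtree with a key that is released only for the right message. The coalition can then branch only at steps in which it takes part. We show that a variant of the BGW protocol [3] remains private when all such branches are explored.

### 1.2 Related Work and Alternatives

**Distinct Counting.** Balcer et al. [1] showed that the error is $\Theta(\sqrt U)$, for universe size $U$ and constant $\epsilon$, in the shuffle model with a large constant fraction of colluders. Chen et al. [9] gave a protocol with few messages. Related noisy linear summaries appear in [22] and, for anonymized histograms, in [13]. The worst-case error of these methods grows polynomially with the size of the audience or the universe. Another way to resist collusion is to give the shuffler additional trusted tasks [21].

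**Additive Randomized Encodings.** Halevi et al. [16] introduced these encodings and their robust version. Bitansky et al. [4] proved that non-robust statistical encodings exist for all functions. Lemma 3 is a special case of their theorem, and we include a short proof that amplifies privacy in the manner of [10]. The use of protocols that survive resets [15] to obtain robustness follows the obfuscation-based approach of [16]. With a trusted dealer of correlated randomness, residual security is achievable for all functions [2].

**Noise and Lower Bounds.** Gaussian processes were used to release functions privately by Hall et al. [18]. For constant $\epsilon$, Theorem 3 is a reconstruction argument in the spirit of [11, 20]. Theorem 4 combines fingerprinting [7, 8] with a hybrid argument like the one relating refutation to learning [23].

### 1.3 Organization

Section 2 defines the model, Section 3 the noise, and Section 4 the protocol. Sections 5 and 6 state its guarantees, and Section 7 the lower bounds. Sections 8 and 9 discuss efficiency and open questions. Proofs are in Appendices A–D.

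## 2 Preliminaries

Let $[k]=\{1,\dots,k\}$ and $\mathbb N=\{0,1,\dots\}$. Two distributions are *$\eta$-close* if their total variation distance is at most $\eta$. Throughout, $0<\epsilon\le1$ and $0<\delta\le 1/2$.

The users form the set $[U]$, and $D=U+1$. Publisher $i$ holds $x_i\in\mathbb N^D$ with $\|x_i\|_1=b$. Coordinate $j\in[U]$ counts the impressions shown to user $j$, and coordinate $D$ counts unused capacity. For a coalition $C\subseteq[p]$, the honest set is $H=[p]\setminus C$. We write $z=\sum_i x_i$ and $z_H=\sum_{i\in H}x_i$. As in [14], two datasets are *neighboring* if one results from the other by removing all impressions of one user.

**Definition 1 (DP [12]).** *An algorithm $M$ is $(\epsilon,\delta)$-DP if $\Pr[M(x)\in S]\le e^\epsilon\Pr[M(x')\in S]+\delta$ for all neighboring $x,x'$ and all events $S$.*

**Definition 2 (Aggregation Protocol).** *An* encoding *consists of a finite abelian group, independently randomized maps $\mathrm{Enc}_i$ into the group, and a decoder that is applied to $\sum_i\mathrm{Enc}_i(x_i)$. An* aggregation protocol *is an encoding selected by public coins $\omega$. It is $(\epsilon,\delta,t)$*-private *if, for every $C$ with $|C|\le t$, the view*
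$$\Big(\omega,\ \sum_{i\in H}\mathrm{Enc}_i(x_i)\Big)$$
*is an $(\epsilon,\delta)$-DP function of the honest inputs. Its* error *is the root mean squared error, maximized over inputs and output coordinates.*

Secure sums and shuffling simulate each other up to arbitrarily small statistical error [19], so our results carry over to the shuffle model.

We consider statistics $f(z)=\sum_{j\in[U]}h(z_j)$, where $h:\mathbb N\to\mathbb Z^d$ is nonzero, $h(0)=0$, and
$$\Lambda^2:=\max\Big\{\sup_k\|h(k)\|_2^2,\ \sum_{k\ge1}\|h(k)-h(k-1)\|_2^2\Big\}<\infty .$$
The reach has $\Lambda=1$. The number of users with one given positive frequency has $\Lambda^2=2$. The reach together with the counts of all buckets $1,\dots,f_{\max}-1,f_{\max}+$ has $\Lambda^2=2f_{\max}$.

## 3 The Noise Table

Let $L=tb$. Let $G:\mathbb Z^D\to\mathbb R^d$ have independent coordinates, each a centered Gaussian process with covariance
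$$\exp\big(-\|z-z'\|_1/(2L)\big).\tag{1}$$
This is a product of one-dimensional Ornstein–Uhlenbeck covariances, so $G$ exists and is stationary. The total input of a coalition $C$ lies in $Y_T=\{y\in\mathbb N^D:\|y\|_1=T\}$, where $T=|C|b\le L$.

**Lemma 1.** *The process $(G(y))_{y\in Y_T}$ has the same law as*
$$e^{-T/(2L)}\Big(\xi_0+\frac1{\sqrt L}\sum_{j=1}^D\sum_{s=1}^{y_j}\xi_{j,s}\Big)+G'(y),$$
*where the $\xi$'s are independent standard Gaussian vectors in $\mathbb R^d$ and $G'$ is a Gaussian process independent of them.*

A random offset into a fixed table imitates $G$. Write $[\cdot]_\gamma$ for coordinatewise rounding to the nearest multiple of $\gamma$.

**Lemma 2.** *For all $0<\gamma\le\sigma_0$ and $\eta>0$, there are an integer $P$ and a table $\Gamma:\mathbb Z_P^D\to(\gamma\mathbb Z)^d$ such that, for uniform $w\in\mathbb Z_P^D$:*

*(a) $(\Gamma(w+y))_{y\in\{0,\dots,L\}^D}$ is $\eta$-close to $([\sigma_0G(y)]_\gamma)_{y\in\{0,\dots,L\}^D}$;*

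*(b) each coordinate of $\Gamma(w)$ has mean in $[-\eta,\eta]$ and second moment at most $4\sigma_0^2$.*

## 4 Aggregation Protocol

### 4.1 Basic Primitives

**Two-Party Encoding.** The first primitive gives no protection against collusion.

**Lemma 3 ([4]).** *For every function $g$ on a product of two finite sets and every $\eta>0$, there is a two-party encoding with the following properties. On every input $(\alpha,\beta)$, the decoder returns $g(\alpha,\beta)$ with probability at least $1-\eta$, and the sum is $\eta$-close to a distribution that depends only on $g(\alpha,\beta)$.*

**Sum Trees.** A *sum tree* over a finite field $\mathbb F$ is a finite rooted tree of *output nodes*, which are leaves, and *step nodes*. A step node $v$ names two publishers $i_v,j_v$, possibly equal. Its outgoing edges carry distinct labels from $\mathbb F$, and a missing label means "abort". From its input and private coins, each publisher computes a value for every node that names it: $\alpha_v$ for $i_v$ and $\beta_v$ for $j_v$. The *execution* starts at the root and always follows the label $\alpha_v+\beta_v$.

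The *exploration* by a coalition $C$ also starts at the root. At a step node $v$ it proceeds as follows.

- If $i_v,j_v\in H$, it records $\alpha_v+\beta_v$ and visits only the child with that label, if there is one.
- Otherwise, it records the value of the honest publisher, if there is one, and visits *all* children.

**Lemma 4.** *For every sum tree and $\eta>0$, there is an encoding whose decoder returns the result of the execution with probability at least $1-\eta$. Moreover, for every $C$, the sum of the honest messages is $\eta$-close to a fixed randomized function of the record of the exploration by $C$.*

**The Evaluation Tree.** Let $\Phi$ be a function of $p$ inputs from finite sets, and let $t<p/3$. Take a large prime field $\mathbb F$ with $|\mathbb F|>p$. Embed the outputs in $\mathbb F$, and map $\mathbb F$ onto each input set, so that every field element stands for a valid input. Then $\Phi$ is computed by an arithmetic circuit over $\mathbb F$. We evaluate it with three kinds of steps.

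- *Send from $i$ to $j$.* Here $\alpha_v$ is the message and $\beta_v$ is a uniform pad. All labels are allowed, and $j$ receives the label minus its pad.
- *Compare.* Here $\alpha_v$ is $i$'s value and $\beta_v$ is minus $j$'s value. Only the label $0$ is allowed.
- *Announce.* Here $i_v=j_v$, $\alpha_v$ is the announced value, and $\beta_v=0$.

**Algorithm 1** Circuit evaluation (BGW [3] with aborts).

1. **procedure** Deal$(i,s)$. Publisher $i$ draws a uniform symmetric polynomial $S(X,Y)$ of degree at most $t$ in each variable with $S(0,0)=s$. It sends the coefficients of $S(X,j)$ to each $j$, who calls the received polynomial $S_j$. Every pair $j,j'$ compares $S_j(j')$ with $S_{j'}(j)$. The share of $j$ is $S_j(0)$.
2. **procedure** Open. Everyone announces a share. Abort unless the shares lie on a polynomial of degree at most $t$. Return its value at $0$.
3. **procedure** Multiply. Each $i$ deals the product of its two shares, creating a shared value $c_i$. For each parity check $\lambda$ of the Reed–Solomon code of degree $2t$ on $[p]$, open $\sum_i\lambda_ic_i$, and abort unless it is $0$. Return the sharing of $\sum_i\mu_ic_i$, where the $\mu_i$ are the Lagrange coefficients for evaluation at $0$.
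4. **main.** Each publisher deals its input. Evaluate affine gates locally and products by Multiply. Open the output.

The *evaluation tree* is the tree of all non-aborting label sequences of Algorithm 1. Publishers use independent coins at every node, and a dealer draws its polynomial at the first node of the Deal. A publisher's value at a node is the one it would use if the path to that node were the transcript so far.

**Lemma 5.** *On input $u$, the execution of the evaluation tree always returns $\Phi(u)$. For $|C|\le t$, the law of the record of the exploration by $C$ depends on $u_H$ only through the residual function $\Phi(u_H,\cdot)$.*

### 4.2 Protocol Description

The protocol uses committees $J_1,\dots,J_K\subseteq[p]$, chosen in one of two ways.

- *Random committees.* Let $K=\lceil8\ln(8/\delta)\rceil$ and $a=\lceil\log_2(8K/\delta)\rceil$. The public coins draw $a$ independent uniform publishers for each committee. This option requires $p\ge4at$.
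- *Fixed committees.* Take $K=2t$ disjoint sets of size $t+1$. This option requires $p\ge2t(t+1)$ and uses no public coins.

Let
$$\sigma=\frac{8\Lambda\sqrt{L\ln(5/\delta)}}{\epsilon},\qquad \sigma_0=\frac{\sigma}{\sqrt K},\qquad \gamma=\frac1{K!},\qquad \eta=\frac{\delta}{8(K+1)},$$
and fix a public table $\Gamma$ from Lemma 2.

**Algorithm 2** Estimating $f$ from one secure sum.

1. *Creation.* Publisher $i$ draws independent uniform offsets $r_{1,i},\dots,r_{K,i}\in\mathbb Z_P^D$ and sets $u_i=(x_i,r_{1,i},\dots,r_{K,i})$.
2. *Encoding.* It encodes $u_i$ by applying Lemma 4 to the evaluation tree of
$$\Phi(u)=f(z)+\sum_{k=1}^K\Gamma\Big(z+\sum_{i\in J_k}r_{k,i}\Big).\tag{2}$$
3. *Estimation.* The aggregator decodes the sum to a value in the range of $\Phi$.

We take the error of the encoding to be at most $\eta$, and so small that decoding failures add at most $1$ to the mean squared error.

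## 5 Security Property

**Definition 3 (Robust Encoding [16]).** *An encoding of $\Phi$ is $(t,\eta)$*-robust *if two conditions hold on every input $u$. First, the decoder returns $\Phi(u)$ with probability at least $1-\eta$. Second, for every $C$ with $|C|\le t$, the sum $\sum_{i\in H}\mathrm{Enc}_i(u_i)$ is $\eta$-close to $\mathrm{Sim}_C(\Phi(u_H,\cdot))$, for a fixed randomized map $\mathrm{Sim}_C$.*

A coalition can evaluate the residual function in any correct encoding, so this leakage is unavoidable. Lemmas 4 and 5 together give the following.

**Theorem 1.** *For every function $\Phi$ of $p$ inputs from finite sets, every $t<p/3$, and every $\eta>0$, there is a $(t,\eta)$-robust encoding of $\Phi$.*

The encoding uses no public coins, no correlated randomness, and no computational assumption.

## 6 Privacy Guarantee

**Theorem 2.** *Let $t\ge1$, and suppose that $p\ge4at$, where $a=O(\log(1/\delta))$ is as in Section 4.2, or that $p\ge2t(t+1)$. Then Algorithm 2 is $(\epsilon,\delta,t)$-private and estimates $f$ with error at most*
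$$24\,\Lambda\,\frac{\sqrt{tb\ln(5/\delta)}}{\epsilon}.$$

The bound does not depend on $p$ or $U$. It is $O(\sqrt{tb\log(1/\delta)}/\epsilon)$ for the reach or for any single bucket. For the reach and the whole histogram together, it is larger by a factor $O(\sqrt{f_{\max}})$.

**Example.** Suppose that each of $p$ devices reports one impression, $\epsilon=1$, and $\delta=p^{-2}$. Against a constant number of colluders the error for reach is $O(\sqrt{\log p})$. Against $p^{0.2}$ colluders it is $O(p^{0.1}\sqrt{\log p})$. The guarantees of [1, 9] are about $\sqrt p$ in both cases when $U=p$.

## 7 Lower Bounds

**Theorem 3.** *Let $1\le t\le p/2$ and $U\ge pb/2$. Every $(\epsilon,\delta,t)$-private aggregation protocol for reach has error at least*
$$\frac1{100}\min\Big\{pb,\ \sqrt{\frac{tb}{\epsilon^2+\delta}}\Big\}.$$

Always answering $0$ has error at most $pb$, and the reach is the sum of the buckets. We therefore obtain the following.

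**Corollary 1.** *Let $p,t$ be as in Theorem 2, let $U\ge pb/2$, and let $\delta\le\epsilon^2$. Up to a factor $O(\sqrt{\log(1/\delta)})$, the optimal error for reach is $\min\{pb,\sqrt{tb}/\epsilon\}$. For constant $f_{\max}$, the same holds for the bucket counts.*

Other statistics behave very differently. Let $p=2m$. Each of the first $m$ parties holds a set $S_i\subseteq[W]$ of websites that it visits. Each of the other $m$ holds an ad placement $q_l\in[W]\cup\{\bot\}$. The *gross rating* of the placements is
$$\mathrm{GR}=\frac1m\sum_{l=1}^m\sum_{i=1}^m\mathbf 1[q_l\in S_i].$$
For this problem, neighboring datasets differ in one party's input, and GR has sensitivity one. If one party adds truncated discrete Laplace noise, then [4], or Theorem 1 with $t=0$, gives an $(\epsilon,\delta,0)$-private protocol with error $O(1/\epsilon)$.

**Theorem 4.** *Let $W\ge2500m^4$ and $\delta\le1/(24m^2)$. Every $(\epsilon,\delta,1)$-private aggregation protocol for $\mathrm{GR}$ has error at least $m/48$.*

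## 8 Efficiency

Our messages are finite but enormous. The table $\Gamma$ has size at least exponential in $U$, and the evaluation tree is exponential in the size of a circuit for (2). Algorithm 2 is therefore no substitute for the protocol of [14]. It does show that a lower bound exceeding Theorem 2 would have to use a limit on communication or computation. Theorems 3 and 4 hold without any such limit.

## 9 Conclusions & Future Work

In the range of Corollary 1, the error for reach from one secure sum scales with the square root of the coalition's capacity.

The main open question is whether an error polynomial in $tb$, and at most polylogarithmic in the audience size, is possible with polynomial communication. We also do not know whether the factors $\sqrt{\log(1/\delta)}$ and $\sqrt{f_{\max}}$ are necessary, or whether public coins are needed when $t\gg\sqrt p$. Finally, Theorem 1 leaves open the range $t\ge p/3$.

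## A Security Proof

### A.1 Proof of Lemma 3

We encode each output bit separately, so assume that $g$ is Boolean. Let $\mathcal B$ be the domain of $\beta$, and let $\kappa$ and $Q$ be large integers.

For each $c\in\mathcal B$, the second party draws bits $v_{c,1},\dots,v_{c,\kappa}$, uniform subject to having XOR equal to $\mathbf 1[\beta=c]$. The first party draws bits $r_{c,k}$, uniform subject to having total XOR $0$. The bits
$$o_{c,k}=r_{c,k}\oplus g(\alpha,c)\,v_{c,k}$$
are uniform subject to having total XOR $g(\alpha,\beta)$, and they are independent of $v$.

For each $(c,k)$ there are two slots in $\mathbb Z_Q$, indexed by $s\in\{0,1\}$. The first party puts $0$ in slot $s$ if $r_{c,k}\oplus g(\alpha,c)s=0$, and a uniform element otherwise. The second party puts $0$ in slot $v_{c,k}$ and a uniform element in the other slot.

If $o_{c,k}=1$, the two sums are independent and uniform. If $o_{c,k}=0$, slot $v_{c,k}$ sums to $0$ and the other slot is uniform. The decoder declares $o_{c,k}=0$ exactly when one of the sums is $0$, and returns the XOR of these bits. It errs with probability at most $2\kappa|\mathcal B|/Q$.

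The sum is a randomized function of $o$ and of the bits $v_{c,k}$ with $o_{c,k}=0$. Except with probability $|\mathcal B|2^{1-\kappa}$, every $c$ has some $k$ with $o_{c,k}=1$. In that case the exposed bits of $v$ are independent and uniform, whatever $\beta$ is. Choosing $\kappa$ and then $Q$ large proves the lemma. □

### A.2 Proof of Lemma 4

Condition on all values $\alpha_v,\beta_v$. We define the encoding recursively, with fresh randomness at every node. An output node uses the trivial group.

Consider a step node $v$, and suppose that its child with label $c$ has an encoding in the group $\mathbb G_c$. Every publisher encodes for every child. Publisher $i_v$ draws independent uniform keys $\tau_c\in\mathbb G_c$ and adds $\tau_c$ to its message for child $c$. In one further component, the *lock*, publishers $i_v$ and $j_v$ use Lemma 3, with error $\eta'$, to encode
$$\big((\alpha_v,(\tau_c)_c),\ \beta_v\big)\longmapsto\big(\alpha_v+\beta_v,\ \tau_{\alpha_v+\beta_v}\big).$$
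The key of a missing label is $\bot$. If $i_v=j_v$, that publisher plays both roles. All other publishers contribute $0$ to the lock.

The decoder opens the lock, subtracts the key from the indicated component, and recurses. It fails with probability at most $\eta'$ times the depth.

For security, let $\Sigma_c$ be the honest sum for child $c$ before the key is added.

Suppose first that $i_v,j_v\in H$, and let $c^*=\alpha_v+\beta_v$. For every choice of keys, the lock is $\eta'$-close to a distribution that depends only on $(c^*,\tau_{c^*})$. Once we substitute that distribution, each other key occurs only in $\Sigma_c+\tau_c$. Those components are then uniform and independent of everything else. Hence the honest sum can be simulated from $c^*$ and, if that child exists, $\Sigma_{c^*}$.

In the remaining case, the honest sum can be generated exactly from all the $\Sigma_c$ and the value of the honest publisher at $v$, if there is one.

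In both cases the simulation needs only what the exploration records at $v$, and the sums $\Sigma_c$ of the children that it visits. These sums are independent given the values. By induction, the simulation error is at most $\eta'$ times the number of nodes. Choose $\eta'$ accordingly. □

### A.3 Proof of Lemma 5

Fix $C$ with $|C|\le t$, so that $|H|\ge2t+1$. Call a node *explored* if the exploration visits it. On the path to an explored node, every message between honest publishers is received correctly, every honest announcement is genuine, and every comparison between honest publishers has succeeded.

**Correctness on Explored Paths.** Consider a completed Deal. The honest polynomials satisfy $S_j(j')=S_{j'}(j)$. Choose $I\subseteq H$ with $|I|=t+1$, and interpolate $S$, of degree at most $t$ in each variable, with $S(X,j)=S_j(X)$ for $j\in I$. It is symmetric on $I\times I$, hence symmetric. For any other $j\in H$, the polynomials $S_j$ and $S(X,j)$ agree on $I$, hence are equal.

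So the honest shares lie on a unique polynomial $q$ of degree at most $t$. We call $q(0)$ the *secret*. For an honest dealer, it is the dealt value. Affine gates act on secrets as intended. An Open that does not abort returns $q(0)$, because at least $t+1$ announcements are honest.

Consider a Multiply applied to polynomials $q_1,q_2$. For honest $i$, the dealt secret is $c_i=q_1(i)q_2(i)$. If no check aborts, $(c_i)_{i\in[p]}$ is the list of values of a polynomial of degree at most $2t$. This polynomial agrees with $q_1q_2$ on $H$, hence equals it. The resulting secret is therefore $q_1(0)q_2(0)$.

Thus, on every explored path, the secret at the final Open is $\Phi(u_H,y)$, where $y$ lists the input secrets dealt by $C$ on that path. When $C=\emptyset$, no check fails. This proves the first assertion.

**The Coupling.** Let $u_H$ and $u'_H$ have the same residual function, and let primes mark the run on $u'_H$. Put
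$$\psi(X)=\prod_{i\in C}(1-X/i).$$
This polynomial has degree at most $t$, vanishes on $C$, and has $\psi(0)=1$. We map the honest coins of the first run to those of the second, working down from the root. At explored nodes we make two changes.

1. If an honest dealer has secrets $s$ and $s'$ in the two runs, set $S'=S+(s'-s)\psi(X)\psi(Y)$.
2. In a Send between honest publishers, set $\beta'_v=\beta_v+\alpha_v-\alpha'_v$.

All other coins are unchanged. Order the coins by depth, with a dealer's polynomial before the pad at the same node. Each coin is then translated by an amount that earlier coins determine. (The coin of a dealer is $S-s$.) The map is therefore a bijection and preserves the uniform distribution.

We claim that the two explorations have the same record, and that every completed sharing satisfies
$$q'=q+\big(q'(0)-q(0)\big)\psi,\tag{3}$$
with $q'=q$ if it was dealt by a colluder. We argue by induction down the tree. Affine gates preserve (3).

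*Deal by an honest publisher.* Sends between honest publishers have equal sums by construction. A Send to $i\in C$ exposes $S(X,i)$, which is unchanged because $\psi(i)=0$. Comparisons between honest publishers give $0$ in both runs. A comparison between $j\in H$ and $i\in C$ exposes $S(i,j)$, which is also unchanged. The resulting polynomial $S(0,Y)$ satisfies (3).

*Deal by a colluder.* The honest pads are unchanged, so on each branch the honest publishers receive the same polynomials in both runs. All recorded values agree, and $q'=q$.

*Open.* By (3), the honest announcements agree as soon as the two secrets agree. For a parity check $\lambda$, the vector $(q_1(i)q_2(i))_i$ is a codeword, so the secret is
$$\sum_{i\in[p]}\lambda_ic_i=\sum_{i\in C}\lambda_i\big(c_i-q_1(i)q_2(i)\big).$$
For $i\in C$ we have $c'_i=c_i$, and (3) gives $q'_1(i)=q_1(i)$ and $q'_2(i)=q_2(i)$. So the secrets agree. At the final Open the secrets are $\Phi(u_H,y)$ and $\Phi(u'_H,y)$ for the same $y$, and these are equal by assumption.

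The two records are equal under the coupling, so they have the same law. □

## B Privacy and Accuracy Proof

### B.1 Properties of the Noise

*Proof of Lemma 1.* It suffices to treat $d=1$. For $y,y'\in Y_T$, let
$$\kappa(y,y')=\sum_j\min(y_j,y'_j)=\sum_{j}\sum_{s\ge1}\mathbf 1[y_j\ge s]\,\mathbf 1[y'_j\ge s].$$
Then $\|y-y'\|_1=2T-2\kappa(y,y')$, so the covariance (1) equals
$$e^{-T/L}\Big(1+\frac\kappa L\Big)+e^{-T/L}\sum_{r\ge2}\frac{\kappa^r}{L^r\,r!}.$$
The first term is the covariance of the part involving the $\xi$'s. The second is positive semidefinite by the Schur product theorem, and we take it as the covariance of $G'$. □

*Proof of Lemma 2.* Choose an integer $\ell>2DL/\eta$ with $\ell>L$, and let $P=M\ell$. Tile $\mathbb Z_P^D$ with $M^D$ boxes of side $\ell$, and fill each box with an independent copy of $[\sigma_0G]_\gamma$.

For all but a fraction $\eta/2$ of the points $w$, the patch $w+\{0,\dots,L\}^D$ lies inside one box. Fix such a position within a box. The patches at this position in the different boxes are independent. By stationarity, each has the target law in (a), which has countable support. As $M\to\infty$, their empirical law converges to the target in total variation, in probability. There are finitely many positions, so (a) holds with probability tending to $1$.

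Each coordinate of an entry has mean $0$ by symmetry, and second moment at most $(\sigma_0+\gamma/2)^2<4\sigma_0^2$. By the law of large numbers, (b) also holds with probability tending to $1$. Fix a table that satisfies both. □

### B.2 Proof of Theorem 2

Both options for the committees imply $t<p/3$, so Theorem 1 applies. Also $\sigma\ge1$, so $\gamma\le\sigma_0$.

**Accuracy.** The $K$ arguments of $\Gamma$ in (2) are independent and uniform. By Lemma 2(b), the mean squared error of each coordinate is at most $4K\sigma_0^2+(K\eta)^2+1\le9\sigma^2$. So the error is at most $3\sigma$, as claimed.

**Committees.** Fix $C$ with $|C|\le t$. Call a committee *clean* if it is disjoint from $C$. Call $\omega$ *good* if no committee is contained in $C$ and at least $K/2$ committees are clean.

Fixed committees are always good. A random committee is contained in $C$ with probability at most $2^{-a}$, and it meets $C$ with probability at most $at/p\le1/4$. By Hoeffding's inequality, $\omega$ fails to be good with probability at most
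$$K2^{-a}+e^{-K/8}\le\delta/4.$$
Fix a good $\omega$, and let $K'\ge K/2$ be the number of clean committees.

**The Residual Function.** Put $w_k=z_H+\sum_{i\in J_k\cap H}r_{k,i}$. Every committee has an honest member, so the $w_k$ are independent and uniform, whatever $z_H$ is. The residual function of (2), in which the coalition may vary both its impressions and its offsets, is determined by two things: the $w_k$ of the committees that are not clean, and the table
$$V(y)=f(z_H+y)+\sum_{k\text{ clean}}\Gamma(w_k+y),\qquad y\in Y_T.$$
The former are uniform and independent of $V$. By Lemma 2(a), $V$ is $K\eta$-close to
$$V^*(y)=f(z_H+y)+\sum_{k=1}^{K'}[\sigma_0G_k(y)]_\gamma=\sum_{k=1}^{K'}\Big[\frac{f(z_H+y)}{K'}+\sigma_0G_k(y)\Big]_\gamma ,$$
where the $G_k$ are independent copies of $G$. The second equality holds because $f/K'$ takes values in $(\gamma\mathbb Z)^d$. By Theorem 1, the honest sum is $(K+1)\eta$-close to a fixed randomized function of $V^*$.

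**Privacy of $V^*$.** Suppose that $z'_H$ results from $z_H$ by removing the $n$ impressions of user $j$. Then
$$f(z_H+y)-f(z'_H+y)=\varphi(0)+\sum_{s=1}^{y_j}\big(\varphi(s)-\varphi(s-1)\big),$$
where $\varphi(s)=h(n+s)-h(s)$. We have $\|\varphi(0)\|^2\le\Lambda^2$ and $\sum_s\|\varphi(s)-\varphi(s-1)\|^2\le4\Lambda^2$.

Represent each $G_k$ as in Lemma 1. Passing from $z'_H$ to $z_H$ has the same effect on $V^*$ as translating, in every copy,
$$\xi_0\ \text{ by }\ \frac{e^{T/(2L)}\varphi(0)}{K'\sigma_0},\qquad \xi_{j,s}\ \text{ by }\ \frac{e^{T/(2L)}\sqrt L\,\big(\varphi(s)-\varphi(s-1)\big)}{K'\sigma_0}.$$
Over all $K'$ copies, the squared length of this translation is at most
$$\frac{e(1+4L)\Lambda^2}{K'\sigma_0^2}\le\frac{28L\Lambda^2}{\sigma^2}<\frac{\epsilon^2}{2\ln(5/\delta)}.$$
A standard Gaussian vector and its translate satisfy the $(\epsilon,\delta')$-DP inequalities whenever the squared length of the translation is below $\epsilon^2/(2\ln(1.25/\delta'))$ [12, Theorem A.1]. Hence $V^*$ is $(\epsilon,\delta/4)$-DP.

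The approximation by $V^*$ adds at most $(1+e^\epsilon)(K+1)\eta\le\delta/2$ to the second parameter, and the event that $\omega$ is not good adds at most $\delta/4$. The view is therefore $(\epsilon,\delta)$-DP. □

## C Lower Bound Proof for Reach

We prove Theorem 3. Let $F$ be the output of a private protocol with error $\sigma$, and let $R$ be the reach. Put $m=\lfloor p/2\rfloor$ and $N=mb\ge pb/3$. We may assume that $\sigma\le N/16$, since otherwise we are done.

**The Instances.** Index $N$ users by pairs $u=(i,l)\in[m]\times[b]$, and give each of them signs $A_u,B_u\in\{\pm1\}$. Publisher $i$ holds user $u$ once if $A_u=1$, and publisher $m+i$ holds it once if $B_u=1$. There are no other impressions, so
$$R=\sum_u\frac{3+A_u+B_u-A_uB_u}{4}.$$
For $\theta\in[-\frac12,\frac12]$, draw the pairs $(A_u,B_u)$ independently with probabilities $(1+\theta A_uB_u)/4$.

For $I\subseteq[m]$ of size $t$, consider the coalition $C=m+I$. Let $\mathcal G$ consist of $\omega$ and all honest inputs and messages. In particular, $\mathcal G$ determines $A$. For $u\in I\times[b]$ and a random variable $Z$, define
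$$\partial_uZ=\tfrac12\big(\mathbb E[Z\mid\mathcal G,B_u=1]-\mathbb E[Z\mid\mathcal G,B_u=-1]\big).$$
With $E_u=\partial_u(F-R)$, we have
$$\partial_uF=\frac{1-A_u}4+E_u.\tag{4}$$

**Two Estimates.** Given $\mathcal G$, the $tb$ variables $B_u-\theta A_u$, for $u\in I\times[b]$, are independent and centered, with variance $1-\theta^2$. Their conditional covariances with $F-R$ are $(1-\theta^2)E_u$. Bessel's inequality gives
$$\sum_{u\in I\times[b]}\mathbb E[E_u^2]\le\tfrac43\sigma^2.$$
Next, differentiating the product distribution gives
$$\frac{d}{d\theta}\mathbb E_\theta[F-R]=\sum_u\mathbb E_\theta[A_uE_u],$$
where the term for $u=(i,l)$ may be computed with any $I\ni i$. Also $|\mathbb E_\theta[F-R]|\le\sigma$ for all $\theta$.

Now choose $\theta$, $I$, and $u\in I\times[b]$ uniformly at random. Then $u$ is uniform among all $N$ users, and we obtain
$$\nu^2:=\mathbb E[E_u^2]\le\frac{4\sigma^2}{3tb},\qquad\big|\mathbb E[A_uE_u]\big|\le\frac{2\sigma}N\le\frac18.\tag{5}$$

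**Using Privacy.** The value $\partial_uF$ can be computed from the view, $\theta$, and the signs $A_{u'}$ with $u'\ne u$. To do so, fix $B_u$ and average the decoder over the coalition's other inputs and its coins. Flipping $A_u$ adds or removes one user from the honest data, and the rest of the honest data is independent of $A_u$. Hence the laws of $\partial_uF$ given $A_u=1$ and given $A_u=-1$ satisfy the $(\epsilon,\delta)$-DP inequalities. Let $q_+$ and $q_-$ be their densities with respect to a common measure.

Any guess of $A_u$ from $\partial_uF$ errs with probability at least $(1-\delta)/(1+e^\epsilon)\ge1/8$. By (4), thresholding at $1/4$ errs only when $|E_u|\ge1/4$, which has probability at most $16\nu^2$. Therefore $\nu\ge1/12$, and
$$\big(\mathbb E(\partial_uF)^2\big)^{1/2}\le\tfrac12+\nu\le7\nu.$$

We also have
$$\int\frac{(q_+-q_-)^2}{q_++q_-}\le2\epsilon^2+4\delta.$$
Indeed, where the ratio of the densities lies in $[e^{-2\epsilon},e^{2\epsilon}]$, the integrand is at most $\epsilon^2(q_++q_-)$. Where $q_+>e^{2\epsilon}q_-$, it is at most $q_+-q_-\le2(q_+-e^\epsilon q_-)$, which integrates to at most $2\delta$. The remaining region is symmetric.

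By (4), (5), and the Cauchy–Schwarz inequality,
$$\frac18\le\big|\mathbb E[A_u\,\partial_uF]\big|\le\sqrt{\epsilon^2+2\delta}\,\big(\mathbb E(\partial_uF)^2\big)^{1/2}\le7\nu\sqrt{\epsilon^2+2\delta}.$$
With the first bound in (5), this gives $\sigma\ge\frac1{100}\sqrt{tb/(\epsilon^2+\delta)}$. □

## D Lower Bound Proof for One Colluder

We prove Theorem 4. Suppose that the error is below $m/48$. By clipping, we may assume that the output $F$ lies in $[0,m]$.

**The Hybrid.** Draw $\pi\in[0,1]^W$ uniformly. Each set $S_i$ contains each site $q$ independently with probability $\pi_q$. Let $X_i$ be its indicator vector. A placement of *type 1* picks a uniform site $q$ and keeps it with probability $\pi_q$. A placement of *type 0* keeps it with probability $1/2$. A placement that is not kept is $\bot$.

The mean of GR is $m/3$ if all placements have type 1, and $m/4$ if all have type 0. The means of $F$ therefore differ by at least $m/24$. Switching the placements one at a time, we find a party whose switch raises $\mathbb E[F]$ by at least $1/24$. Let this party be the colluder, and fix the types of the others accordingly.

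Let $g_q$ be the expected output when the colluder encodes $q$, minus the expected output when it encodes $\bot$, with the honest sum and $\omega$ held fixed. Then $g\in[-m,m]^W$ is a function of the view. The switch changes $\mathbb E[F]$ by $\frac1W\sum_q\mathbb E[(\pi_q-\frac12)g_q]$, so
$$\sum_q\mathbb E[(2\pi_q-1)g_q]\ge\frac W{12}.\tag{6}$$

**Fingerprinting.** The function $\bar g_q(\pi)=\mathbb E[g_q\mid\pi]$ is a polynomial. Integration by parts gives
$$\mathbb E[(2\pi_q-1)\bar g_q]=\mathbb E\Big[\pi_q(1-\pi_q)\frac{\partial\bar g_q}{\partial\pi_q}\Big].$$
By the product rule, the right side has one term for each honest party whose input law depends on $\pi_q$. The holder of $S_i$ contributes $\mathbb E[g_q(X_{i,q}-\pi_q)]$. For a placement of type 1, raising $\pi_q$ moves probability from $\bot$ to $q$ at rate $1/W$, so its term is at most $\frac14\cdot\frac{2m}W$. Summing over $q$ and using (6),
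$$\sum_{i=1}^m\mathbb E\langle g,X_i-\pi\rangle\ge\frac W{12}-\frac{m^2}2.\tag{7}$$

**Using Privacy.** Fix $i$ and let $Z=\langle g,X_i-\pi\rangle$, so that $|Z|\le mW$. Let $Z'=\langle g',X_i-\pi\rangle$, where $g'$ comes from a run in which $S_i$ is resampled given $\pi$. Given $\pi$ and $g'$, the coordinates of $X_i-\pi$ are independent and centered. Hence $\mathbb E[(Z')^2]\le m^2W/4$.

Privacy gives $\Pr[Z>s]\le e\Pr[Z'>s]+\delta$. Integrating over $s\in[0,mW]$,
$$\mathbb E[Z]\le\tfrac e2\,m\sqrt W+\delta mW.$$
Substituting this into (7) and using $\delta\le1/(24m^2)$, we get
$$\frac W{24}\le\frac{m^2}2+\frac e2\,m^2\sqrt W\le2m^2\sqrt W.$$
Thus $W\le2304m^4$, which contradicts $W\ge2500m^4$. □
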